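# Re-Pairing Under Cue Overload: An Eight-Fifths Capacity Law for Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d$ Hebbian attention state can identify almost $d^2$ stored outcomes, but it cannot tell a cue's new outcome from its old one. Error correction separates the two, at the cost of eroding other associations. We ask how many associations a state can hold when any cue may be re-paired once and the latest outcome must be identified. We consider every linear recurrence whose transition matrix and write vector depend on the current cue and position. The optimal capacity of a $d_k\times d_v$ state in this class is $d_kd_v^{3/5}$ up to logarithmic factors, or $d^{8/5}$ for a square state. The upper bound allows any key distribution and assumes nothing about norms, stability or precision. It is attained by *primed attention*, a rule in which a fast trace supplies the prediction error for a slow one. DeltaNet and Gated DeltaNet with constant gates have exponent at most $4/3$. Finally, a write strength that depends on the cue's history restores near-quadratic capacity.

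## 1 Introduction

Linear attention stores associations as a sum of outer products (Kohonen, 1972; Schlag et al., 2021), and its capacity for associations that never change is well understood. A context, however, may also correct what it said earlier. Storing an outcome is then insufficient, because the memory must also rank it above the outcome it replaced.

Qiao (2025) treats attention write rules as models of classical conditioning and examines these two demands in separate protocols. Under *cue overload*, a Hebbian state reconstructs $\Theta(d)$ outcomes and identifies $\Omega(d^2/\log d)$. Under *re-pairing*, the Hebbian rule keeps the old outcome at full strength, while the Rescorla–Wagner (delta) rule suppresses it.

We run the two protocols together. Identification does not require the old outcome to be erased. It only requires the new one to lead by more than the crosstalk. This leaves room for many mechanisms, including weak error correction, recency gradients and multiple traces. We determine the best exponent that any cue-driven linear recurrence can reach.

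**Status of the statements.** We use Qiao's label **[D]** for derived results. All results here are of this kind and are proved in Appendix A. We report no measurements.

**Contributions.**

1. *A third capacity regime* (Section 3). With one re-pairing per cue, the optimal exponent is $8/5$, between those of reconstruction and identification. The main work is an upper bound that covers arbitrary transition matrices.
2. *A polynomial gap for standard rules* (Section 3). No constant choice of learning rate and forgetting gate takes the delta rule past exponent $4/3$.
3. *An optimal rule* (Section 4). Two decaying traces with a weak coupling attain exponent $8/5$.
4. *A provable benefit of cue-specific associability* (Section 4). A familiarity gate leaves the class and attains exponent $2$.

## 2 The Re-Pairing Task

**Protocol.** Keys and values are row vectors. A *schedule* partitions the trials $1,\dots,n$ into *cues*, each occupying one or two trials. Every cue receives an independent key from a distribution $P$, and $k_t$ is the key shown on trial $t$. The outcomes $v_1,\dots,v_n$ are uniform on the unit sphere of $\mathbb R^{d_v}$, independent of each other and of the keys.

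After trial $n$, a probe $x$ produces a response $r(x)$. A cue with key $x$ and last trial $j$ is *recalled* if

$$\langle r(x),v_j\rangle>\langle r(x),v_l\rangle\qquad\text{for all } l\ne j,$$

and is *missed* otherwise. In particular, the superseded outcome is one of the competitors.

A rule *supports* $n$ trials if, for every schedule, all cues are recalled with probability at least $1-1/n$. The rule may be tuned to $n$, but it is not told the schedule.

**Token-local write rules.** A rule is *token-local* if its state $S_t\in\mathbb R^{d_k\times d_v}$ obeys

$$S_0=0,\qquad S_t=A_t(k_t)\,S_{t-1}+b_t(k_t)\,v_t,\qquad r(x)=q(x)\,S_n. \tag{1}$$

Here the matrix $A_t$, the column $b_t$ and the row $q$ are arbitrary measurable functions. The key distribution is also arbitrary, and the keys may live in any space.

This class contains linear attention with any feature map, decay rules, DeltaNet (Schlag et al., 2021), Gated DeltaNet (Yang et al., 2025), products of delta steps, and rules with separate erase and write keys. Momentum and other linearly coupled traces are covered by stacking their rows. In each case the gates may depend on the cue and the position, but not on the outcome.

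## 3 Cue Overload with Re-Pairing: A Third Capacity Regime

Throughout, $c$ and $C$ are positive absolute constants and logarithms are natural. The *standard range* means that $d_k$ is sufficiently large and $(\log d_k)^4\le d_v\le d_k$.

**Theorem 1 (Eight-fifths law, [D]).** *In the standard range, the largest number $n^\ast$ of trials supported by a token-local rule satisfies*

$$c\,\frac{d_k\,d_v^{3/5}}{(\log d_k)^{8/5}}\;\le\; n^\ast\;\le\; C\,d_k\,d_v^{3/5}(\log d_k)^{8}.$$

*For $d_k=d_v=d$, this gives $n^\ast=d^{8/5+o(1)}$.*

**Table 1.** Identification capacity, omitting logarithmic factors.

| Write rule | Re-pairing | Capacity | Square state | Source |
|---|---|---|---|---|
| Hebbian | no | $\ge d_kd_v$ | $\ge d^2$ | Qiao (2025) |
| Delta rule, constant gates | yes | $\le d_kd_v^{1/3}$ | $\le d^{4/3}$ | Proposition 1 |
| Any token-local rule | yes | $\le d_kd_v^{3/5}$ | $\le d^{8/5}$ | Theorem 2 |
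| Primed attention | yes | $\ge d_kd_v^{3/5}$ | $\ge d^{8/5}$ | Theorem 3 |
| Familiarity gate (not token-local) | yes | $\ge d_kd_v$ | $\ge d^2$ | Proposition 2 |

The upper bound holds under a much weaker demand than recalling all cues.

**Theorem 2 (Limit for all token-local rules, [D]).** *There is an absolute constant $n_0$ with the following property. Let $d_v\le d_k$, $n\ge n_0$ and $n\ge d_kd_v^{3/5}(\log n)^8$. For every token-local rule and every key distribution, some schedule contains a cue that is missed with probability greater than $(\log n)^{-3}$.*

**Outline of the proof.** A rule can favor the newer outcome in two ways. It can give later trials more strength whether or not the cue repeats, or it can react to the repetition.

The first way is limited because strengths cannot keep growing without drowning the early trials. So for many pairs of positions the rule must react to the repetition. All such reactions to a block of trials pass through one $d_k\times d_k$ matrix, the product of the later transitions. We show that small crosstalk gives this matrix a short approximate description. The description is too short to record which of the block's cues were repeated (Appendix A.3).

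**Standard rules fall short.** Consider

$$S_t=g\,(I-\beta k_t^\top k_t)\,S_{t-1}+k_t^\top v_t,\qquad r(x)=xS_n, \tag{2}$$

with $g\in(0,1]$ and $\beta\in[0,1]$. A constant positive factor on the write does not affect recall. Eq. 2 therefore covers the Hebbian, decay, delta and gated delta rules with constant gates.

**Proposition 1 (Constant gates, [D]).** *In the standard range, with keys uniform on the unit sphere, Eq. 2 supports at most $C\,d_kd_v^{1/3}(\log d_k)^{2/3}$ trials, for any $g$ and $\beta$.*

## 4 Primed Attention: A Two-Trace Rule That Attains the Law

In the delta rule, the state that supplies the prediction is also the state that is corrected. Each correction therefore feeds back on all earlier associations. Primed attention assigns these roles to two traces.

Assume that $d_k$ is even, discarding a row if necessary, and draw keys uniformly from the unit sphere. Let $k'$ and $k''$ be the two halves of a key, each normalized to unit length. The rule keeps a fast trace $F$ and a slow trace $S$, both of size $(d_k/2)\times d_v$ and initially zero:

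$$
\begin{aligned}
S_t&=g\,S_{t-1}+k_t'^{\top}\bigl(v_t-\beta\,k_t''F_{t-1}\bigr),\\
F_t&=\gamma\,F_{t-1}+k_t''^{\top}v_t,\\
r(x)&=x'S_n.
\end{aligned}\tag{3}
$$

The parameters are

$$g=1-\frac1n,\qquad \beta=\Bigl(\frac{d_k}{n\log n}\Bigr)^{1/3},\qquad \gamma=1-\frac1{\lceil\beta n\rceil}.$$

Stacking $S$ and $F$ gives a time-invariant token-local rule with $d_k$ rows. Its transition matrix is diagonal plus rank one.

**Theorem 3 (Capacity of primed attention, [D]).** *In the standard range, Eq. 3 supports every $n$ with $d_k\le n\le c\,d_kd_v^{3/5}(\log d_k)^{-8/5}$.*

**Where the exponent comes from.** The following calculation ignores logarithms and is made precise in Appendix A.5. Slow decay gives the newer outcome a lead of order $\beta$ when the two trials are at least $\beta n$ apart. The fast trace supplies the same lead at shorter lags.

These corrections add crosstalk energy $\beta^3n^2/d_k^2$ to the Hebbian baseline $n/d_k$, so they are harmless up to $\beta^3=d_k/n$. Recall needs $\beta^2\gtrsim n/(d_kd_v)$. Combining the two relations gives $(n/d_k)^{5/3}\lesssim d_v$.

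**Relation to Wagner's priming.** The name refers to the proposal that an outcome already active in short-term memory is processed less when it arrives (Wagner, 1981). Eq. 3 borrows this mechanism but is not an instance of Wagner's model.

**History-dependent associability.** Qiao's PH-attention lets a cue's learning rate depend on that cue's past. Such dependence is outside Eq. 1, and it can change the exponent. Let a second Hebbian state $G$, initially zero, associate the two halves of each key:

$$\alpha_t=1+k_t'G_{t-1}k_t''^{\top},\qquad G_t=G_{t-1}+k_t'^{\top}k_t'',\qquad S_t=S_{t-1}+\alpha_t\,k_t'^{\top}v_t. \tag{4}$$

The readout is again $x'S_n$. A familiar cue is written about twice as strongly as a novel one.

**Proposition 2 (Familiarity gating, [D]).** *In the standard range, Eq. 4 supports every $n$ with $d_k\le n\le c\,d_kd_v(\log d_k)^{-2}$.*

When $d_k=d_v=d$, the two states in Eq. 4 have $3d^2/4$ entries in total. The ceiling of Theorem 2 therefore comes from token-locality, since a state of the same size can hold more.

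## 5 Related Work

**Capacity without re-pairing.** Nichani et al. (2025) and Qiao (2025) prove near-quadratic identification capacity for outer-product memories. Barnfield et al. (2026) locate the threshold $d^2=2n\log n$ for optimized linear memories; see also Giorlandino et al. (2026). Guo et al. (2026) prove an $O(d_kd_v)$ bound for any linearly read state that must handle all assignments of values to keys. These results concern keys that are bound once.

**Capacity with revisions.** Schlag et al. (2021) test latest-value retrieval experimentally, and Ghriss and Chakraborty (2026) use a task in which each key is written twice. The closest theory is that of Hu et al. (2026). They show that delta rules with tied erase and write gates retain $O(d_k)$ writes at a fixed absolute margin. For scale-free readout and non-vanishing gates, their bound is larger by a logarithm. They also show that additive writes fail against superseded values, and that near-quadratic capacity returns if the old value is supplied externally. Sabău (2026) bounds the half-life of a delta-rule association.

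These ceilings apply to particular update families, and the near-quadratic construction needs outside information. Theorem 1 determines the exponent between them over all rules of the form (1), with no restriction on gates or margins.

**Multiple timescales and familiarity.** Forgetting as a remedy for overload goes back to palimpsest memories (Nadal et al., 1986). Benna and Fusi (2016) couple fast and slow variables to extend memory lifetime. The near-quadratic capacity of familiarity discrimination is known (Bogacz and Brown, 2003), and Hartl et al. (2026) relate it to linear attention. Proposition 2 applies that idea to a write gate.

**Proof techniques.** The proof of Theorem 2 adapts three existing ideas. Its counting step is of the kind used in monotonicity testing (Ergün et al., 2000). Its short description uses volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). Its comparison of repeated and unrepeated cues follows information-theoretic generalization bounds (Xu and Raginsky, 2017; Steinke and Zakynthinou, 2020).

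## 6 Discussion: Consequences for Behavioral Diagnostics

**1. Low override persistence does not imply high capacity.** DeltaNet with rate one removes an old outcome in a single trial. In primed attention, an immediate re-pairing leaves a fraction $g-\beta$ of the old strength, and this fraction tends to one. Primed attention nevertheless supports polynomially more trials. A re-pairing test at low load can thus rank two rules in the opposite order from a test at high load.

**2. The shape of the state matters.** At a fixed size $s=d_kd_v$ in the standard range, Hebbian identification reaches $s$ up to logarithms. With re-pairing, the token-local optimum is $s/d_v^{2/5}$. Key dimensions are then worth more than value dimensions.

**3. Re-pairing under load tests for history-dependent gates.** The gain from the gate in Eq. 4 is a factor $d^{2/5-o(1)}$ over every token-local rule. This makes the task a candidate for evaluating cue-specific associability.

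## 7 Limitations

First, Theorem 1 leaves a polylogarithmic gap, and the constants are not meaningful at practical head sizes. Second, Theorem 2 does not cover a fixed error rate such as 5%. Third, Eq. 1 applies one recurrence to all value coordinates. It excludes gates that read the outcome or earlier tokens, as well as heads with separate value channels, and we consider only inner-product identification. Fourth, the constructions are proved for cues shown at most twice, although the upper bounds extend to any larger family of schedules. Finally, Proposition 1 is only an upper bound, and we have not tested whether training finds Eq. 3.

## 8 Conclusion

Allowing one re-pairing per cue lowers the optimal identification exponent of token-local linear attention from $2$ to $8/5$. A recency gradient combined with weak, short-range error correction attains this exponent, while delta rules with constant gates do not. A write strength that depends on the cue's history recovers exponent $2$.

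## Appendix A: Proofs and Derivations

Write $d=d_k$, $p=d_v$, $\Lambda=\log n$ and $\mu=1/(2\sqrt p)$. Implied constants are absolute.

Every rule in this paper has a response $r(x)=\sum_t w_t(x)v_t$, with weights that do not depend on the outcomes. For Eq. 1 we have $w(x)=q(x)U$, where column $t$ of the $d\times n$ matrix $U$ is

$$A_n(k_n)\cdots A_{t+1}(k_{t+1})\,b_t(k_t).$$

For $u$ uniform on the unit sphere of $\mathbb R^m$, we use the standard facts

$$\mathbb E e^{\langle z,u\rangle}\le e^{\|z\|^2/(2m)},\qquad \mathbb E\langle z,u\rangle^2=\frac{\|z\|^2}{m},\qquad \mathbb E\langle z,u\rangle^4\le\frac{3\|z\|^4}{m^2}. \tag{5}$$

For a matrix $V$ with $d$ rows, let $\Pi_V$ be the orthogonal projector onto its row space. The *leverage* of column $t$ is $\ell_t(V)=\|\Pi_Ve_t\|^2$. Taking the trace and applying Cauchy–Schwarz give

$$\sum_t\ell_t(V)\le d,\qquad |(yV)_t|\le\sqrt{\ell_t(V)}\,\|yV\|\quad\text{for every row } y. \tag{6}$$

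### A.1 Margins and Recall

Fix the keys. Consider a cue with key $x$ and last trial $j$, and put $w=w(x)$ and $N=\|w\|$. For $l\ne j$, let $N_{jl}^2=\sum_{t\ne j,l}w_t^2$. Call the cue *weak* if $w_j-w_l\le\mu N_{jl}$ for some $l\neq j$.

**Lemma 1.**

1. *If $p\ge C\Lambda$ and $w_j-w_l>CN\sqrt{\Lambda/p}$ for all $l\ne j$, the cue is missed with probability at most $n^{-3}$.*
2. *A weak cue is missed with probability at least $1/48$.*
3. *If the cue is not weak, $l\ne j$, and $w_j^2,w_l^2\le N^2/4$, then $w_j-w_l>\mu N/2$.*
4. *If the cue is not weak and $n>64p$, then $w_j>\mu N/4>0$.*

*Proof.* We have

$$\langle r(x),v_j-v_l\rangle=(w_j-w_l)(1-\langle v_j,v_l\rangle)+Z,\qquad Z=\sum_{t\ne j,l}w_t\langle v_t,v_j-v_l\rangle .$$

(1) By Eq. 5, except with probability $n^{-4}$ we have $\langle v_j,v_l\rangle\le1/2$ and $|Z|=O(N\sqrt{\Lambda/p})$. Take a union bound over $l$.

(2) For the index $l$ that makes the cue weak, the first term is at most $N_{jl}/\sqrt p$. If $N_{jl}=0$, the cue is always missed. Otherwise $Z$ is symmetric, with $\mathbb EZ^2=2N_{jl}^2/p$ and $\mathbb EZ^4\le24N_{jl}^4/p^2$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge N_{jl}^2/p)\ge1/24$, and half of this probability lies on the negative side.

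(3) In this case $N_{jl}\ge N/2$.

(4) Since $w_j>w_l$ for all $l\ne j$, we have $N>0$. Choose $l\ne j$ with $|w_l|\le N/\sqrt{n-1}\le\mu N/4$. If $w_j\le\mu N/4$, then both weights lie in $[-\mu N/4,\mu N/4]$, contradicting (3). $\square$

### A.2 Two Auxiliary Lemmas

The first lemma is the known volumetric-spanner bound. We include its short proof.

**Lemma 2.** *Every finite family $(u_i)$ in $\mathbb R^d$ has a subfamily $(u_r)_{r\in R}$ with $|R|\le2d$ such that each $u_i$ equals $\sum_{r\in R}c_ru_r$ for some $c$ with $\|c\|\le1$.*

*Proof.* Work in the span of the family, of dimension $m\le d$. We may assume that $m\ge1$ and that the family has more than $2m$ members. Choose $R$ of size $2m$ to maximize the determinant of $\Gamma=\sum_{r\in R}u_r^\top u_r$.

For $i\notin R$, the least possible $\|c\|^2$ is $L=u_i\Gamma^{-1}u_i^\top$, and adding $u_i$ multiplies the determinant by $1+L$. The leverages of the resulting $2m+1$ vectors sum to $m$, so one of them is below $1/2$. Deleting that vector multiplies the determinant by more than $1/2$. Maximality gives $L\le1$. $\square$

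The second lemma says that a comparison of two crosstalk norms transfers from one sample of probes to another, even when the matrices depend on the samples.

**Lemma 3.** *Let $J$ and $J'$ be i.i.d. samples from the same distribution on $\mathbb R^d$, each of size between $B$ and $n$. Write $f_J$ for frequency in $J$. With probability at least $1-n^{-2}$, all matrices $U_1,U_2$ with $d$ rows satisfy*

$$f_J\bigl(\|yU_1\|>4\|yU_2\|\bigr)\le f_{J'}\bigl(\|yU_1\|>\|yU_2\|\bigr)+C\sqrt{d\Lambda/B}.$$

*Proof.* We use three published facts.

- Any $2n$ Euclidean vectors can be mapped linearly into dimension $m=O(\Lambda)$ with each norm changed by a factor of at most $\sqrt2$ (Johnson and Lindenstrauss, 1984).
- A class of sets defined by one inequality that is a quadratic polynomial in $D$ real parameters has VC dimension $O(D)$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension $D$ and an i.i.d. sample of size at least $B$, all frequencies are within $C\sqrt{(D+\Lambda)/B}$ of their probabilities, except with probability $n^{-3}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded-differences inequality).

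Consider the sets $\{y:\|yW_1\|>2\|yW_2\|\}$ with $W_1,W_2\in\mathbb R^{d\times m}$. By the last two facts, with the stated probability their frequencies in $J$ and $J'$ differ by $O(\sqrt{d\Lambda/B})$, uniformly in $W_1,W_2$.

Given $U_1,U_2$, the first fact supplies $W_1,W_2$ such that $\|yW_a\|$ is within a factor $\sqrt2$ of $\|yU_a\|$ on both samples, for $a=1,2$. At every sample point,

$$\|yU_1\|>4\|yU_2\|\;\Longrightarrow\;\|yW_1\|>2\|yW_2\|\;\Longrightarrow\;\|yU_1\|>\|yU_2\|.$$

The claim follows. $\square$

### A.3 Theorem 2 (Limit for All Token-Local Rules)

Set

$$\eta=\Lambda^{-3},\qquad\lambda=p^{-1/5},\qquad K=\lceil8\Lambda/\lambda\rceil,\qquad B=\lfloor n/(2K)\rfloor .$$

For large $n$, the hypotheses give $n>64p$, $KB\ge n/4$, $d/(\eta n)\le1/4$ and $B\ge dp^{2/5}\Lambda^7/20$. They also give

$$d\Lambda\le20\eta^2B,\qquad \frac{\Lambda d}{\eta^2B\sqrt K}=O\Bigl(\frac{\mu}{\sqrt\Lambda}\Bigr),\qquad\lambda\sqrt{\frac d{\eta n}}=O\Bigl(\frac{\mu}{\Lambda^{5/2}}\Bigr). \tag{7}$$

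Suppose, for a contradiction, that every cue in every schedule is missed with probability at most $\eta$. By Lemma 1(2), every cue is weak with probability at most $48\eta$.

Divide the first $KB$ trials into $K$ consecutive *blocks* of length $B$. The remaining trials form the *tail* $H$. For any key $x$, let $N(x)=\|w(x)\|$, let $N_J(x)$ be the norm of $w(x)$ restricted to a set $J$ of trials, and let $\rho(x)=N_H(x)$. Define

$$a_t(x)=q(x)A_n(k_n)\cdots A_{t+1}(k_{t+1})\,b_t(x).$$

This is the strength that trial $t$ would have for the probe $x$ if $x$ were shown on that trial. It depends only on $x$ and the keys after $t$, and $a_t(k_t)=w_t(k_t)$.

Call $(i,j)$ *admissible* if $i<j\le KB$ and $B$ divides $j-i$. An admissible pair is *ordered for $x$* if

$$0<\rho(x)/n\le a_i(x)\le n\rho(x)\qquad\text{and}\qquad a_j(x)\ge(1+\lambda)\,a_i(x). \tag{8}$$

Steps 1 and 2 show that many pairs are not ordered. Steps 3 to 5 show that almost all must be.

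**Step 1: Recency cannot order almost all pairs.** We claim that, for every $x$ and every sequence of keys,

$$\sum_{\substack{(i,j)\text{ admissible,}\\ \text{not ordered for }x}}\frac B{j-i}\;\ge\;\frac{KB}{16}. \tag{9}$$

Fix a residue class modulo $B$ and label its trials $1,\dots,K$, so that the pair $(s,t)$ has weight $1/(t-s)$. Suppose that its non-ordered pairs have total weight below $K/16$. Call a point *light* if the non-ordered pairs containing it have total weight below $1/4$. More than $K/2$ points are light.

Let $s<t$ be light, with $t-s\ge2$. Fewer than $(t-s)/4$ intermediate points form a non-ordered pair with $s$, and the same holds for $t$. Since $(t-s)/2\le t-s-1$, some intermediate point $l$ makes both $(s,l)$ and $(l,t)$ ordered.

Joining every second light point in this way gives a path of at least $K/2-2$ ordered pairs. Its first and next-to-last points both satisfy the first condition in Eq. 8, so their strengths differ by a factor of at most $n^2$. By the second condition, that factor is at least

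$$(1+\lambda)^{K/2-3}\ge2^{4\Lambda-3}>n^2.$$

This is a contradiction. Summing over the $B$ residue classes proves Eq. 9.

**Step 2: A random schedule.** Make each tail trial a separate cue with a fresh key. Then visit $i=KB,\dots,1$ in decreasing order and proceed as follows.

- Trial $i$ proposes at most one admissible pair. Independently of everything so far, it chooses $(i,j)$ with probability $\delta B/(j-i)$, where $\delta=1/(64\Lambda^2)$.
- If $j$ is not yet in a link, the proposed pair becomes a *link* and receives an independent fair sign $\xi_i$.
- If this sign is $+1$, trials $i$ and $j$ form one cue, so $k_i=k_j$. In all other cases $i$ is a new cue with a fresh key.

Given the links and signs, this is a schedule as in Section 2. The keys within any one block are i.i.d., because links have length at least $B$.

Let $X$ count the links $(i,j)$ that have sign $-1$ and are not ordered for $k_i$. On such a link, $k_i$ is independent of everything generated before trial $i$ is visited. Hence, with $x\sim P$ independent of the whole process,

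$$\mathbb EX=\sum_{(i,j)\text{ admissible}}\frac{\delta B}{2(j-i)}\,\Pr\bigl(j\text{ is unlinked when }i\text{ is visited, and }(i,j)\text{ is not ordered for }x\bigr).$$

Since $\sum_{s\le K}1/s\le\Lambda$, a given trial makes or receives a proposal with probability at most $2\delta\Lambda$. Also, the weights $B/(j-i)$ sum to at most $KB\Lambda$. Eq. 9 therefore gives

$$\mathbb EX\ge\frac\delta2\Bigl(\frac{KB}{16}-2\delta\Lambda^2KB\Bigr)=\frac{\delta KB}{64}\ge\frac{cn}{\Lambda^2}. \tag{10}$$

**Step 3: Most trials are regular.** For a block $I$ with last trial $e$, let $V_I$ be the $d\times B$ matrix with columns

$$A_e(k_e)\cdots A_{t+1}(k_{t+1})\,b_t(k_t),\qquad t\in I.$$

Call $i\in I$ *regular* if the following four conditions hold:

- (R1) its cue is not weak;
- (R2) $\ell_i(U)\le d/(\eta n)$ and $\ell_i(V_I)\le d/(\eta B)$;
- (R3) $N_I(k_i)\le4N(k_i)/\sqrt{\eta K}$;
- (R4) $N(k_i)\le n\rho(k_i)$.

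We claim that the expected number of irregular trials is $O(\eta n)$. For (R1) this follows from our assumption, and for (R2) from Eq. 6.

For the other two conditions, fix the links and signs. Apply Lemma 3 to the vectors $q(k_t)$, with a block as $J$ and the tail as $J'$. Its error term is $O(\eta)$ by Eq. 7, and it holds for all blocks except with probability $1/n$.

The fraction of $I$ violating (R3) is then at most $O(\eta)$ plus the fraction of tail keys $x$ with $N_I(x)^2>N(x)^2/(\eta K)$. Each $x$ satisfies this inequality for at most $\eta K$ blocks. Averaging over blocks gives $O(\eta)$.

The fraction of $I$ violating (R4) is at most $O(\eta)$ plus the fraction of tail keys with $N(x)>n\rho(x)/4$. A tail cue that is not weak has $\rho(x)>\mu N(x)/4$ by Lemma 1(4), so $N(x)<8\sqrt p\,\rho(x)\le n\rho(x)/4$. Only weak tail cues contribute, and the claim follows.

Note that (R1) and (R4) imply $\rho(k_i)>0$.

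**Step 4: A short description of each block.** We realize the same joint distribution in a second way. Draw the links and signs, and independently draw i.i.d. keys $z_1,\dots,z_n$. Put $k_t=z_t$, except that $k_j=z_i$ when $(i,j)$ is a link of sign $+1$.

Fix a block $I$. Condition on the links, on all $z_t$, and on the signs of the links that do not start in $I$. Call these the *fixed data*. What remains is a vector $\xi$ of at most $B$ independent fair signs.

These signs affect only keys that lie after $I$ and before $H$. Thus $V_I$ is fixed, and so are $q_i=q(k_i)$ and $\rho_i=\rho(k_i)$ for $i\in I$. The weights of the probe $k_i$ on block $I$ form the row $q_iMV_I$, where $M$ is the product of the transitions after $I$. In this expression only $M$ depends on $\xi$.

For each regular $i\in I$, put

$$h_i=\max\Bigl\{1,\Bigl\lceil\frac{\sqrt n\,N_I(k_i)}{\rho_i}\Bigr\rceil\Bigr\},\qquad\omega_i=\frac{h_i\rho_i}{\sqrt n},\qquad u_i=\frac{q_i}{\omega_i}.$$

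Then $\|u_iMV_I\|\le1$. Condition (R4) gives $h_i\le n^2$, and (R3) gives

$$\omega_i\le N_I(k_i)+\frac{\rho_i}{\sqrt n}\le\frac{5N(k_i)}{\sqrt{\eta K}}. \tag{11}$$

Apply Lemma 2 to these $u_i$, breaking ties by a fixed rule, to obtain a set $R$. The description $Y$ consists of the list $(r,h_r)_{r\in R}$ and the noisy rows

$$Z_r=u_rMV_I+\sigma\varepsilon_r\quad(r\in R),\qquad\sigma^2=\frac d{\eta^2B},$$

where the $\varepsilon_r$ are independent standard Gaussian vectors in $\mathbb R^B$.

The list takes at most $(Bn^2+1)^{2d}\le n^{6d}$ values. Given $\xi$, the relative entropy of the noisy rows with respect to pure noise is at most $|R|/(2\sigma^2)\le d/\sigma^2$. Conditionally on the fixed data, the mutual information therefore satisfies

$$\mathsf I(\xi;Y)\le6d\Lambda+d/\sigma^2=O(\eta^2B). \tag{12}$$

The fixed data and $Y$ determine the vectors $u_r$ for $r\in R$. Whenever $q_i$ lies in their span, let $c$ be the least-norm solution of $q_i=\sum_rc_ru_r$, and define

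$$\hat a_i=\sum_{r\in R}c_r\,Z_r\Pi_{V_I}e_i,\qquad s_i=\sigma\|c\|\sqrt{\ell_i(V_I)}.$$

Both are functions of $Y$ and the fixed data. Given $\xi$, the estimate $\hat a_i$ is Gaussian with mean $q_iMV_Ie_i=a_i(k_i)$ and standard deviation $s_i$.

If $i$ is regular, then $q_i$ lies in the span and $\|c\|\le\omega_i$. By (R2), Eq. 11 and Eq. 7,

$$\Lambda s_i\le\frac{5\Lambda d}{\eta^2B\sqrt K}\,N(k_i)=O\Bigl(\frac{\mu N(k_i)}{\sqrt\Lambda}\Bigr). \tag{13}$$

**Step 5: The description cannot detect repetition.** Say that a link $(i,j)$ starting in $I$ *passes* if $\hat a_i$ is defined and

$$a_j(k_i)\ge(1+\lambda)(\hat a_i+\Lambda s_i).$$

Say that it is *clean* if $i$ is regular, $\ell_j(U)\le1/4$, and $|\hat a_i-a_i(k_i)|\le\Lambda s_i$. By Step 3, Eq. 6 and the Gaussian tail bound, the expected number of links that are not clean, over all blocks, is $O(\eta n)$.

*A clean link of sign $+1$ passes.* Here $a_i(k_i)=w_i$ and $a_j(k_i)=w_j$ are the two weights of a re-paired cue. Both trials have leverage at most $1/4$ in $U$, so Lemma 1(3) gives $w_j-w_i>\mu N/2$, where $N=N(k_i)$. By (R2) and Eqs. 6, 7 and 13,

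$$w_j-(1+\lambda)(\hat a_i+\Lambda s_i)\;\ge\;\frac{\mu N}2-\lambda|w_i|-4\Lambda s_i\;>\;0$$

for large $n$.

*A clean link of sign $-1$ that passes is ordered for $k_i$.* Since $\hat a_i+\Lambda s_i\ge a_i(k_i)$, passing gives the second condition in Eq. 8. Trial $i$ is the only trial of its cue. Lemma 1(4) and (R4) then give the first condition:

$$0<\rho_i/n\le\mu N/4<a_i(k_i)\le N\le n\rho_i .$$

It remains to compare the two signs. Let $\Phi_i$ indicate that the link starting at $i$ does not pass. List the links starting in $I$ in decreasing order of their endpoints $j$. The number $a_j(k_i)$ involves only $k_i$ and the keys after $j$. Given the fixed data, $\Phi_i$ is therefore a function of $Y$ and of the signs $\xi_{\prec i}$ that precede $\xi_i$ in the list.

If $\xi_i$ were independent of $(Y,\xi_{\prec i})$, the product $\xi_i\Phi_i$ would have mean zero. Pinsker's inequality thus gives

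$$|\mathbb E\,\xi_i\Phi_i|\le\sqrt{2\,\mathsf I(\xi_i;Y,\xi_{\prec i})}=\sqrt{2\,\mathsf I(\xi_i;Y\mid\xi_{\prec i})}.$$

By Cauchy–Schwarz, the chain rule and Eq. 12,

$$\Bigl|\mathbb E\sum_i\xi_i\Phi_i\Bigr|\le\sqrt{2B\,\mathsf I(\xi;Y)}=O(\eta B).$$

Now average over the fixed data and sum over blocks. The expected numbers of non-passing links of the two signs differ by $O(\eta n)$. Non-passing links of sign $+1$ are not clean, so both expectations are $O(\eta n)$.

Every link counted by $X$ either does not pass or is not clean. Hence $\mathbb EX=O(n/\Lambda^3)$, which contradicts Eq. 10 for large $n$. $\square$

### A.4 Proposition 1 (Constant Gates)

Suppose that Eq. 2 supports $n$ trials. We may assume $n\ge65d$. By Lemma 1(2), each cue is weak with probability at most $48/n$. Put $\theta=1-g(1-\beta)$, so that $0\le\theta\le(1-g)+\beta$.

**Adjacent re-pairings force $\theta$ to be large.** Pair the trials as $(1,2),(3,4),\dots$. For some choice of keys, at most $48$ cues are weak. By Eq. 6, at most $n/8$ trials have leverage above $8d/n$. So some pair $(i,i+1)$ is not weak and has both leverages at most $8d/n\le1/4$.

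Its weights satisfy $w_i=g(1-\beta)w_{i+1}$. Lemma 1(3) gives

$$\mu N/2<\theta w_{i+1}\le\theta N\sqrt{8d/n},\qquad\text{so}\qquad\theta>\sqrt{n/(128\,dp)}.$$

**Retention forces $\theta$ to be small.** Take the schedule with no repeated cue and probe $k_1$. By independence and isotropy of the keys,

$$\mathbb Ew_1^2\le\Bigl[g^2\Bigl(1-\frac{\beta(2-\beta)}d\Bigr)\Bigr]^{n-1}\le e^{-(n-1)\theta/d}.$$

With probability at least $3/4$ we have $N\ge|w_n|=|\langle k_1,k_n\rangle|\ge c/\sqrt d$. By Lemma 1(4), $w_1\ge c/(8\sqrt{dp})$ with probability at least $1/2$. Hence $\theta\le C(d/n)\log d$.

The two bounds on $\theta$ give $(n/d)^{3/2}\le C\sqrt p\,\log d$. $\square$

### A.5 Theorem 3 (Capacity of Primed Attention)

Here $d\le n\le d^2$, so $\Lambda$ is comparable to $\log d$. The normalized halves of the cues' keys are independent and uniform on the unit sphere of $\mathbb R^{d/2}$. Put $\zeta=C\sqrt{\Lambda/d}$. By Eq. 5, except with probability $n^{-2}$, the keys of distinct cues have overlap at most $\zeta$ in absolute value in each half.

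Probe a cue with key $x$. Unrolling Eq. 3 gives

$$w_l=y_l-\beta\sum_{t>l}y_tT_{tl},\qquad y_t=g^{n-t}\langle x',k_t'\rangle,\qquad T_{tl}=\gamma^{t-1-l}\langle k_t'',k_l''\rangle.$$

**Crosstalk.** Let $\tau=\lceil\beta n\rceil\le2\beta n$. At most one later trial shares the cue of trial $l$, so $\sum_{t>l}T_{tl}^2\le1+\tau\zeta^2$.

Condition on $x'$ and on all second halves. Consider the terms of $\sum_{t>l}y_tT_{tl}$ whose trial $t$ is outside the probed cue, and group them by cue. The groups are independent and contain at most two terms each. By Eq. 5, their sum is centered and sub-Gaussian, with variance proxy at most $4(1+\tau\zeta^2)/d$.

The choice of $\beta$ gives $\beta^2(1+\tau\zeta^2)=O(1)$. These terms therefore contribute $O(\zeta)$ to $w_l$, simultaneously for all probes and all $l$, except with probability $n^{-2}$.

If $l$ is outside the probed cue, then $y_l$ and the at most two remaining terms are also $O(\zeta)$. If the cue has last trial $j$, and possibly an earlier trial $i$, then

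$$w_j=g^{n-j}+O(\zeta),\qquad w_i=g^{n-i}-\beta g^{n-j}\gamma^{j-i-1}+O(\zeta).$$

Since $n\ge d$, it follows that $\|w\|=O(\zeta\sqrt n)$.

**Margin.** We have $g^{n-j}\ge1/e$ and

$$w_j-w_i=g^{n-j}\bigl(1-g^{j-i}+\beta\gamma^{j-i-1}\bigr)+O(\zeta).$$

If $j-i\le\tau$, then $\gamma^{j-i-1}\ge1/e$. If $j-i>\tau$, then $1-g^{j-i}\ge1-e^{-\beta}\ge\beta/2$. Thus $w_j-w_l\ge\beta/e^2-O(\zeta)$ for every $l\ne j$.

**Recall.** Since $n\ge p$, Lemma 1(1) applies as soon as $\beta\ge C\zeta\sqrt{n\Lambda/p}$. Substituting for $\beta$ and $\zeta$, this condition becomes

$$(n/d)^{5/3}\Lambda^{8/3}\le cp,$$

which holds by hypothesis. A union bound over the cues gives failure probability $O(n^{-2})\le1/n$. $\square$

### A.6 Theorem 1 (Eight-Fifths Law)

In the standard range, $p^{3/5}(\log d)^{-8/5}\ge(\log d)^{4/5}$. The interval in Theorem 3 is therefore nonempty, which proves the lower bound.

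If a token-local rule supports a large number $n$ of trials, each cue is missed with probability at most $1/n\le\Lambda^{-3}$. Theorem 2 then gives $n<dp^{3/5}\Lambda^8$. Since $p\le d$, this implies $\Lambda=O(\log d)$, and the upper bound follows. $\square$

### A.7 Proposition 2 (Familiarity Gating)

Use the overlap bound $\zeta$ from Appendix A.5. We have

$$\alpha_t=1+\sum_{l<t}\langle k_t',k_l'\rangle\langle k_l'',k_t''\rangle.$$

An earlier trial of the same cue contributes exactly $1$. Given $k_t'$ and all second halves, the sum of the other terms is centered and sub-Gaussian, with variance proxy at most $4n\zeta^2/d$. Except with probability $n^{-2}$, this sum is $O(\Lambda\sqrt n/d)$ for all $t$. It is at most $1/10$ in absolute value when $c$ is small.

The weights are $w_l=\alpha_l\langle x',k_l'\rangle$. The probed cue has weight in $[0.9,1.1]$ on its first trial and in $[1.9,2.1]$ on its second, if there is one. All other weights are at most $3\zeta$ in absolute value.

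The margin is therefore at least $1/2$, and $\|w\|=O(\zeta\sqrt n)$. Lemma 1(1) applies when $n\Lambda^2\le c\,dp$, and a union bound over the cues completes the proof. $\square$

## References

- Barnfield, N., Kim, J., Nichani, E., Lee, J. D., and Lu, Y. M. (2026). Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189.
- Benna, M. K., and Fusi, S. (2016). Computational principles of synaptic memory consolidation. *Nature Neuroscience* 19.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Bogacz, R., and Brown, M. W. (2003). Comparison of computational models of familiarity discrimination in the perirhinal cortex. *Hippocampus* 13.
- Ergün, F., Kannan, S., Kumar, S. R., Rubinfeld, R., and Viswanathan, M. (2000). Spot-checkers. *Journal of Computer and System Sciences* 60.
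- Ghriss, A., and Chakraborty, S. (2026). Kernelized linear attention: Breaking the capacity wall with symmetric cones. arXiv:2607.17419.
- Giorlandino, A., Goldt, S., and Maillard, A. (2026). Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- Goldberg, P. W., and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Guo, H., Hardikar, S., Dennis, S., Patil, R., and Shabahang, K. (2026). Linear attention has superlinear capacity. arXiv:2612.03155.
- Hartl, A.-R., Zólyomi, L., List, M., Klambauer, G., Böck, S., and Hochreiter, S. (2026). Kronecker delta rule for long context linear attention. arXiv:2610.26834.
- Hazan, E., and Karnin, Z. (2016). Volumetric spanners: An efficient exploration basis for learning. *JMLR* 17.
- Hu, Z., Xu, Y., Li, S., Li, Z., and Wang, W. (2026). Why edits erase untouched facts: Capacity separation in delta-rule memory. arXiv:2612.13272.
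- Johnson, W. B., and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.
- Kohonen, T. (1972). Correlation matrix memories. *IEEE Transactions on Computers* C-21.
- Nadal, J.-P., Toulouse, G., Changeux, J.-P., and Dehaene, S. (1986). Networks of formal neurons and memory palimpsests. *Europhysics Letters* 1.
- Nichani, E., Lee, J. D., and Bietti, A. (2025). Understanding factual recall in transformers via associative memories. *ICLR*.
- Qiao, M. (2025). Attention as conditioning: What classical learning theory predicts about linear transformers. arXiv:2508.08289.
- Sabău, Ş. (2026). How long can a delta-rule memory keep a changing fact? arXiv:2612.43991.
- Schlag, I., Irie, K., and Schmidhuber, J. (2021). Linear transformers are secretly fast weight programmers. *ICML*.
- Steinke, T., and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
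- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wagner, A. R. (1981). SOP: A model of automatic memory processing in animal behavior. In *Information Processing in Animals: Memory Mechanisms*. Erlbaum.
- Xu, A., and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Yang, S., Kautz, J., and Hatamizadeh, A. (2025). Gated delta networks: Improving Mamba2 with delta rule. *ICLR*.
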